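# Semiparametric von Mises kernel estimation of circular densities that may vanish: variance, bias and cross validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ziane, Zougab, Bedouhene and Adjabi (2025) gave the bias and variance of the Jones–Signorini–Hjort (JSH) estimator with a von Mises kernel and start, for positive densities with four derivatives. We study the same estimator without these hypotheses. For every density, if the concentration satisfies $\nu\to\infty$ and $\sqrt\nu/n\to0$, the integrated variance is $(R+o(1))\sqrt\nu/n$ with $R\approx0.4065$, which corrects the published constant. For densities with four square integrable derivatives, zeros allowed, a mean integrated squared error (MISE) of order $n^{-8/9}$ is attainable with $1\le\nu\le n$ if and only if an explicit integral is finite. With three such derivatives we find the exact contribution of the zeros to the bias: one zero with positive curvature makes the best rate $n^{-5/6}$. For every bounded density, leave-one-out cross validation over a logarithmic grid matches the best grid value, up to a factor $1+\varepsilon$ and a term $O(\log^3n/n)$.

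**Keywords:** Circular data, Cross validation, Multiplicative bias correction, Parametric start, von Mises kernel

**MSC:** 62G07, 62H11

## 1 Introduction

Kernel estimation of a circular density goes back to Hall et al. (1987) and Bai et al. (1988). A multiplicative correction lowers its bias while keeping the estimate nonnegative. On the line, Jones et al. (1995) corrected a kernel pilot (JLN), Hjort and Glad (1995) corrected a parametric fit (HG), and Jones et al. (1999) applied the two corrections in turn (JSH). Asymmetric kernel versions were studied by Igarashi and Kakizawa (2018) and Hirukawa and Sakudo (2019). On the circle, JLN was treated by Bedouhene and Zougab (2019) and JSH by Ziane et al. (2025).

The main result of the last paper, its Theorem 5.1, gives a bias of order $\nu^{-2}$ and a variance of order $\sqrt\nu/n$ at a point where the density is positive and has four derivatives. Integrating these formulas gives the rate $n^{-8/9}$. Since the estimator divides by a random pilot, the integration is not justified when the density has zeros. This already happens for the cardioid used in that paper's simulations.

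We improve that theorem in three ways, leaving the estimator unchanged.

1. **Variance.** We obtain the exact integrated variance for every density, with no smoothness, positivity or boundedness assumption (Theorem 1). The constant is not the published $1/(2\sqrt\pi)$. It is the one that Jones et al. (1999, formula (2.6)) found on the line for smooth positive densities.
2. **Bias.** For densities with three or four square integrable derivatives, we obtain limits for the integrated squared bias with zeros allowed (Theorem 2). They determine when the rate $n^{-8/9}$ holds, and what replaces it at a zero with positive curvature.
3. **Bandwidth.** For bounded densities we prove that leave-one-out cross validation on a grid is optimal up to a small remainder (Theorem 3). Stone (1984) proved optimality of cross validation for the ordinary kernel estimator. Jones et al. (1999) suggested it for JSH without a proof.

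To our knowledge, these results are also new for the JLN correction on which JSH is built. They concern this nonnegative estimator. Linear estimators with signed kernels reach faster rates for smoother densities (Tsuruta and Sagae, 2017; Tsuruta, 2026).

Section 2 recalls the estimators. Sections 3 and 4 treat the variance and the bias, and Section 5 treats bandwidth choice. Section 6 gives examples and Section 7 concludes.

## 2 The von Mises kernel estimators

Let $\Theta_1,\dots,\Theta_n$ be independent with density $f$ and law $P$ on the circle. We write $|s|$ for arc distance, $\|\cdot\|$ for the $L^2$ norm, $H^p$ for the periodic Sobolev space and $\phi$ for the standard normal density. For $\nu\ge1$ put
$$h=\nu^{-1/2},\qquad k(s)=e^{\nu(\cos s-1)},\qquad Z_\nu=\int k\asymp h,\qquad k_\nu=k/Z_\nu,\qquad K\varphi=k_\nu*\varphi .$$
As $\nu\to\infty$, $Z_\nu\sim\sqrt{2\pi}\,h$. With $x_\theta=(\cos\theta,\sin\theta)$,
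$$k(\theta-t)=e^{-\nu|x_\theta-x_t|^2/2},\qquad e^{-s^2/2h^2}\le k(s)\le e^{-s^2/5h^2}\quad(|s|\le\pi). \tag{1}$$
In particular, $k(s')\le C_\gamma k(s)^\gamma$ when $|s-s'|\le h$ and $0<\gamma<1$. Also
$$k(s+t)\le k(s)k(t)\qquad(s,t\ge0,\ s+t\le\pi), \tag{2}$$
because $\cos s+\cos t-1-\cos(s+t)=4\sin\frac s2\sin\frac t2\cos\frac{s+t}2$.

The classical estimator is $\hat f=n^{-1}\sum_ik_\nu(\cdot-\Theta_i)$. Let $\hat g$ be the von Mises density fitted by maximum likelihood. The HG and JSH estimators are
$$\tilde f_{HG}(\theta)=\frac{\hat g(\theta)}n\sum_i\frac{k_\nu(\theta-\Theta_i)}{\hat g(\Theta_i)},\qquad \tilde f_\nu(\theta)=\frac{\tilde f_{HG}(\theta)}n\sum_i\frac{k_\nu(\theta-\Theta_i)}{\tilde f_{HG}(\Theta_i)}.$$
Let $g$ be the von Mises density with the same first trigonometric moment as $f$, that is, its Kullback–Leibler projection. Put $r=f/g$. The population version of $\tilde f_\nu$ is
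$$f_\nu=g\cdot Kr\cdot K(r/Kr).$$
The bandwidth condition of Ziane et al. (2025) is

**A.** $\nu\to\infty$ and $\sqrt\nu/n\to0$.

For the proofs, divide the circle into equal arcs of length between $h/2$ and $h$, called *cells*. For a positive function $g$ and a finite nonzero measure $\mu$, define
$$u(\theta)=g(\theta)\int\frac{k(\theta-y)}{g(y)}\,\mu(dy),\qquad a=\mu/u,\qquad T_g\mu(\theta)=u(\theta)\int k(\theta-t)\,a(dt).$$
With $\hat\mu=\sum_i\delta_{\Theta_i}$ and $\mu=nP$, we have $\tilde f_\nu=T_{\hat g}\hat\mu/(nZ_\nu)$ and $f_\nu=T_g\mu/(nZ_\nu)$.

Since $u\asymp k*\mu$, and $u\ge c\mu(I)$ on each cell $I$, every such measure satisfies
$$a(I)\le C,\qquad T_g\mu\le C\,k*\mu . \tag{3}$$
The constants depend only on $\max g/\min g$. Covering bounds of this type are familiar in kernel regression (Devroye and Wagner, 1980).

## 3 The variance of the JSH estimator

Put
$$R=\int(2\phi-\phi*\phi)^2=\frac1{\sqrt{2\pi}}\Big(2\sqrt2-\frac4{\sqrt3}+\frac12\Big)\approx0.4065 .$$

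**Theorem 1.** *Let $f$ be any density.*

*(i) For all $n\ge2$ and $\nu\ge1$, $\ \mathbb E\|\tilde f_\nu-f_\nu\|^2\le C\sqrt\nu/n$. The constant depends only on $f$. If $f\in L^2$, it depends only on an upper bound for $\|f\|$.*

*(ii) Under A, at every Lebesgue point $\theta$ of $f$ with $f(\theta)>0$,*
$$\{\mathbb E\tilde f_\nu(\theta)-f_\nu(\theta)\}^2=o(\sqrt\nu/n),\qquad \operatorname{Var}\tilde f_\nu(\theta)=\{Rf(\theta)+o(1)\}\sqrt\nu/n .$$

*(iii) Under A,*
$$\|\mathbb E\tilde f_\nu-f_\nu\|^2=o(\sqrt\nu/n),\qquad \int\operatorname{Var}\tilde f_\nu=\{R+o(1)\}\sqrt\nu/n .$$

The difficulty is that the weight
$$w(\theta,t)=k(\theta-t)\,u(\theta)/u(t)$$
can be very large when $t$ lies in a region of low density. Two lemmas control it. In both, $\mu=nP$ and the constants depend only on $\max g/\min g$. For a cell $I$, define
$$u_I(t)=\int_Ik(t-y)\,\mu(dy),\qquad v_I=\sup_I\,(k^{1/4}*\mu),\qquad \Psi=\sum_Iv_Iu_I .$$
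Note that $\sum_Iv_I\le Cn$.

**Lemma 1.** *For every cell, $\int u_Iu^{-2}\,d\mu\le C$. Hence the measure $\Pi(B)=n^{-1}\int_B\Psi u^{-2}\,d\mu$ has total mass at most $C$.*

**Proof.** We may replace $u$ by $k*\mu$ and assume $\mu(I)>0$. Rotate so that $I$ ends at $0$.

For $y\in I$ and $0\le s\le t\le\pi-h$, (2) gives $k(t-s)k(s-y)\ge k(t-y)$. Integrating in $y$ gives $k(t-s)\ge u_I(t)/u_I(s)$. Therefore
$$u(t)\ge u_I(t)\Phi(t),\qquad \Phi(t)=1+\int_0^t\frac{d\mu}{u_I}.$$
It follows that
$$\int_0^{\pi-h}u_Iu^{-2}\,d\mu\le\int\Phi^{-2}\,d\Phi\le1 .$$
The arc on the other side of $I$ is treated in the same way. What remains is covered by a bounded number of cells, where we use $u_I\le u$ and (3). □

**Lemma 2.** *Let $\alpha$ be a measure giving mass at most $C_1$ to every cell. For every function $F$,*
$$\int\Big\{u(\theta)\int k(\theta-t)F(t)\,\alpha(dt)\Big\}^2d\theta\le CC_1h\int F^2\Psi\,d\alpha .$$

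**Proof.** Take four angles $t_1,\dots,t_4$ and put $S=|\sum_jx_{t_j}|$. Then $16-S^2=\sum_{i<j}|x_{t_i}-x_{t_j}|^2$. By (1),
$$\int\prod_jk(\theta-t_j)\,d\theta=2\pi e^{-4\nu}I_0(\nu S)=2\pi I_0(\nu S)e^{-\nu S}e^{-\nu(4-S)^2/8}\prod_{i<j}k(t_i-t_j)^{1/4}.$$
Since $I_0(x)e^{-x}\le C(1+x)^{-1/2}$, the factor before the last product is at most $Ch$.

Write $k_{ty}=k(t-y)$ and expand the square in the lemma. It is at most $Ch$ times the integral of
$$k_{tt'}^{1/4}k_{yy'}^{1/4}\cdot|F(t)|(k_{ty}k_{ty'})^{1/4}\cdot|F(t')|(k_{t'y}k_{t'y'})^{1/4}$$
against $\alpha(dt)\alpha(dt')\mu(dy)\mu(dy')$. Apply $2AB\le A^2+B^2$ twice, using symmetry first in $(t,t')$ and then in $(y,y')$. This replaces the integrand by $k_{tt'}^{1/4}k_{yy'}^{1/4}F(t)^2k_{ty}$. Integrating in $t'$, $y'$ and $y$ gives the result. □

**Proof of Theorem 1.**

*Step 1: the estimated start.* Let $\bar x=n^{-1}\sum_ix_{\Theta_i}$, and let $\hat\omega$ and $\hat\kappa$ be the fitted direction and concentration. The likelihood equation gives
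$$\hat\kappa\sum_i\{1-\cos(\Theta_i-\hat\omega)\}=n\hat\kappa\{1-I_1(\hat\kappa)/I_0(\hat\kappa)\}\le C_0n,$$
with an absolute constant $C_0\ge1$. Thus $\hat g(\theta)/\hat g(\Theta_i)\le e^{C_0n}$. Since $\tilde f_{HG}(\Theta_i)\ge k_\nu(0)/n$, we always have
$$\tilde f_\nu\le ne^{C_0n}\hat f. \tag{4}$$

Let $\Omega=\{|\bar x|\le1-\delta\}$. Off $\Omega$, at least half of the sample lies in one of $C_\delta$ fixed arcs of length $C\sqrt\delta$. The largest probability $p_\delta$ of such an arc tends to zero with $\delta$, and $p_\delta\le C\|f\|\delta^{1/4}$ if $f\in L^2$. We can therefore fix $\delta$ so that $|\mathbb E\bar x|\le1-\delta$ and
$$\mathbb P(\Omega^c)\le C_\delta2^np_\delta^{n/2}\le Ce^{-10C_0n}. \tag{5}$$
By (4), the event $\Omega^c$ is negligible in (i)–(iii).

The natural parameter of the fit is a smooth function of $\bar x$ in the open unit disc. On $\Omega$, therefore, $|\log\hat g-\log g|\le C\delta_n$, where $\delta_n=|\bar x-\mathbb E\bar x|$. By (3),
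$$|\tilde f_\nu-T_g\hat\mu/(nZ_\nu)|\le C\delta_n\hat f\quad\text{on }\Omega .$$
Now $\mathbb E\delta_n^4\le Cn^{-2}$ and $h\|\hat f\|^2\le C$. Under A we also have $h\,\mathbb E\|\hat f\|^2\le h\|Kf\|_\infty+C/n\to0$, and $\mathbb E\hat f(\theta)^4=O(1)$ at Lebesgue points. By Cauchy–Schwarz, it suffices to prove all three statements with $\hat g$ replaced by $g$.

*Step 2: proof of (i).* Let $\hat u,\hat a$ correspond to $(g,\hat\mu)$, and put $Y=\hat u-u$. Using $1/\hat u=1/u-Y/(u\hat u)$, we get $T_g\hat\mu-T_g\mu=A_1+A_2-A_3$, where
$$A_1=Y(\theta)\int k(\theta-t)\,\hat a(dt),\qquad A_2=\int w(\theta,t)\,(\hat\mu-\mu)(dt),\qquad A_3=\int w(\theta,t)Y(t)\,\hat a(dt).$$
By (3), $\mathbb EA_1(\theta)^2\le C\,k*\mu(\theta)$. We next show that
$$\mathbb E\{Y(t)^2/\hat u(t)\mid\Theta_1=t\}\le C. \tag{6}$$
Given $\Theta_1=t$, we have $\hat u(t)=1+S$, where $S$ is a sum of independent variables in $[0,C]$ and $\mathbb ES=(1-1/n)u(t)$. Hence $\mathbb E\{1+S-u(t)\}^2\le C\{1+u(t)\}$. Chernoff's bound gives $\mathbb P\{S<u(t)/4\}\le e^{-cu(t)}$, and on that event the ratio in (6) is at most $\{1+u(t)\}^2$. This proves (6).

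Let $A_2^B,A_3^B$ denote the integrals restricted to $t\in B$. Lemma 2 with $\alpha=\delta_t$ gives $\int w(\theta,t)^2d\theta\le Ch\Psi(t)/u(t)^2$, which bounds the variance of $A_2^B$. For $A_3^B$, apply Lemma 2 with $\alpha=\hat a$ and $F=Y\mathbf 1_B/u$, and then use (6). We obtain
$$\mathbb E\|A_2^B\|^2+\mathbb E\|A_3^B\|^2\le Cnh\,\Pi(B). \tag{7}$$
Lemma 1 now gives $\mathbb E\|T_g\hat\mu-T_g\mu\|^2\le Cnh$, which is (i).

*Step 3: proof of (ii).* Put $\lambda=nZ_\nu f(\theta)\to\infty$ and use the variable $s$ defined by $t=\theta+hs$, $|s|\le\pi/h$. At a Lebesgue point, $\mu/\lambda$ tends to $ds/\sqrt{2\pi}$ in total variation on bounded sets. It also gives mass at most $C(1+S)$ to $[-S,S]$. Hence $u(t)/\lambda\to1$ and $w(\theta,t)\to e^{-s^2/2}$, locally uniformly in $s$. Moreover,
$$w(\theta,\theta+hs)\le Ce^{-cs^2}. \tag{8}$$
To see this, choose $\epsilon>0$ so that, for $|D|\le\pi$, the arc from $\theta+\epsilon D$ to $\theta+2\epsilon D$ has probability at least $c|D|$. Since $\cos((1-\epsilon)D)-\cos D\ge cD^2$, this arc alone gives $u(\theta+D)\ge c\lambda k(D)e^{c\nu D^2}$ for $|D|\ge h$. This proves (8).

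Let $X(s)=Y(\theta+hs)/\sqrt\lambda$. It is a centred sum of independent terms, and $h|k'|\le Ck^{1/2}$. Therefore
$$\mathbb EX(s)^4+\mathbb EX'(s)^4\le C(1+|s|)^2 .$$
By the Sobolev inequality, $X$ is tight in $C[-S,S]$ for each $S$, and $\sup_{[j,j+1]}|X|$ has $L^4$ norm at most $C(1+|j|)^{1/2}$. In particular $\hat u/\lambda\to1$ locally uniformly in probability. By the law of large numbers, $\hat a$ then tends vaguely in probability to $ds/\sqrt{2\pi}$.

Bounds (3) and (8) control the tails of $A_1$ and $A_3$, and they bound both $A_1/\sqrt\lambda$ and $A_3/\sqrt\lambda$ in $L^4$. Thus, in mean square,
$$A_1/\sqrt\lambda=X(0)+o(1),\qquad A_3/\sqrt\lambda=\int\phi X+o(1).$$
The difference $A_2/\sqrt\lambda-X(0)$ is centred. Its variance is at most
$$\lambda^{-1}\int\{w(\theta,t)-k(\theta-t)g(\theta)/g(t)\}^2\mu(dt),$$
which tends to zero by (8).

The leading term $2X(0)-\int\phi X$ is a centred sum. An observation at $\theta+hs$ contributes $\lambda^{-1/2}$ times a function of $s$. This function is bounded by $Ce^{-cs^2}$ and tends locally uniformly to $\sqrt{2\pi}(2\phi-\phi*\phi)(s)$. The variance of the sum therefore tends to $\sqrt{2\pi}R$. Multiplying by $\lambda/(nZ_\nu)^2$ gives (ii).

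*Step 4: proof of (iii).* Let $V_n=(nh)^{-1}\mathbb E(T_g\hat\mu-T_g\mu)^2$. By Step 3, $V_n\to2\pi Rf$ almost everywhere on $\{f>0\}$.

Fix $\eta>0$. Egorov's theorem gives a set $G$ with $P(G^c)\le\eta$ on which:

- $f$ is bounded above and away from zero;
- $V_n$ converges uniformly;
- $s^{-1}\int_{-s}^s|f(t+y)-f(t)|\,dy\to0$ uniformly in $t$ as $s\to0$.

We show that $\limsup\int_{G^c}V_n$ tends to zero with $\eta$. Below, constants do not depend on $G$, although the required size of $n$ may.

For $t\in G$ and large $n$, we have $u(t)\asymp nhf(t)$. Mass in a small fixed neighbourhood of $t$ contributes at most $Cnhf(t)(1+|\theta-t|/h)$ to $u(\theta)$. The contribution of the remaining mass, multiplied by $k(\theta-t)^{1/2}$, is exponentially small in $\nu$ relative to $n$. Hence $w(\theta,t)\le Ck(\theta-t)^{1/2}$ for all $\theta$. By (3), (6) and Cauchy–Schwarz,
$$\mathbb E\{A_1^2+(A_2^G)^2+(A_3^G)^2\}\le C\,k^{1/2}*\mu .$$
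Approximate identities converge in $L^1$, so the integral of the right side over $G^c$ is at most $Cnh\{\eta+o(1)\}$.

By (7), it remains to bound $\Pi(G^c)$. By Lemma 1, the cells disjoint from $G$ contribute at most
$$\frac Cn\sum_{I\cap G=\emptyset}v_I\le\frac C{nh}\int_{G^c}k^{1/8}*\mu\le C\{\eta+o(1)\}.$$
Now let $I$ contain a point $y_0\in G$, and fix $L\ge8$. For large $n$, uniformly in such cells, both $v_I$ and $\mu(I)$ are at most $Cnhf(y_0)$. Also $u(t)\ge cnhf(y_0)$ for $|t-y_0|\le Lh$. Thus $v_Iu_Iu^{-2}\le C$ in this range. Summed over $I$, these ranges contribute at most $CL\eta$ to $\Pi(G^c)$.

For the other values of $t$, let $I^\pm$ be the cells containing $y_0\pm Lh/2$. Their masses are comparable to $\mu(I)$. For $|t-y_0|>Lh$, inequality (2) gives
$$u_I(t)\le Ck(Lh/2-2h)\{u_{I^+}(t)+u_{I^-}(t)\}\le Ce^{-cL^2}\{u_{I^+}(t)+u_{I^-}(t)\}.$$
Lemma 1, applied to $I^\pm$, bounds the total contribution by $Ce^{-cL^2}$. Hence $\limsup\Pi(G^c)\le C(L\eta+e^{-cL^2})$, and we take $L=\eta^{-1/2}$.

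We conclude that $\int V_n\to2\pi R$. The function $(nh)^{-1}(\mathbb ET_g\hat\mu-T_g\mu)^2$ is at most $V_n$, and by (ii) it tends to zero almost everywhere on $G$. Its integral therefore tends to zero as well. This proves (iii). □

## 4 The bias of the JSH estimator

On $\{f>0\}$ let $q=(r''/4r)''$, as in Ziane et al. (2025). Define
$$B(f)=\int_{\{f>0\}}f^2q^2,\qquad D(f)=\Gamma\sum_{z:\,f(z)=0}f''(z)^2,$$
where
$$\Gamma=\int_{\mathbb R}\psi^2,\qquad \psi(x)=\frac12\Big\{1-(1+x^2)\int_{\mathbb R}\frac{\phi(x-y)}{1+y^2}\,dy\Big\}.$$
Since $\psi(0)>0$ and $\psi(x)=O(x^{-2})$, we have $0<\Gamma<\infty$.

**Theorem 2.** *The limits below are taken as $\nu\to\infty$.*

*(i) If $f\in L^2$, then $\|f_\nu-f\|\le C\|gKr-f\|$ for all $\nu\ge1$, with $C$ depending only on $\max g/\min g$. If $f\in H^2$, then $\|f_\nu-f\|=o(\nu^{-1})$.*

*(ii) If $f\in H^3$, then $\|f_\nu-f\|^2\le C\nu^{-5/2}$, with $C$ depending only on a bound for $\|f\|_{H^3}$. Moreover*
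$$\nu^{5/2}\|f_\nu-f\|^2\to D(f)<\infty .$$

*(iii) If $f\in H^4$, then $\nu^4\|f_\nu-f\|^2\to B(f)\in[0,\infty]$. Further, $B(f)=0$ only when $f$ is von Mises.*

*(iv) If $f$ is any density that is $C^4$ near $\theta$ with $f(\theta)>0$, then $\nu^2\{f_\nu(\theta)-f(\theta)\}\to-f(\theta)q(\theta)$.*

The function $gKr-f$ in (i) is the bias of HG with start $g$. Part (iv) and Theorem 1(ii) give the pointwise formula
$$\mathbb E\tilde f_\nu(\theta)-f(\theta)=-f(\theta)q(\theta)\nu^{-2}+o(\nu^{-2}+\nu^{1/4}n^{-1/2}).$$
The leading term is that of Jones et al. (1999) and Ziane et al. (2025). The remainder is $o(\nu^{-2})$ when $\nu=O(n^{2/9})$.

For the proof, put
$$r_1=Kr,\qquad d=r-r_1,\qquad \sigma=d/r_1,\qquad b=(f_\nu-f)/g=r_1K\sigma-d .$$
By (3), $\int_I|\sigma|\le Ch$ on each cell and $|b|\le r+Cr_1$. We also have the identity
$$b(\theta)=-(\mathrm{Id}-K)^2r(\theta)+\int_{-\pi}^\pi k_\nu(s)\{r_1(\theta)-r_1(\theta+s)\}\,\sigma(\theta+s)\,ds. \tag{9}$$
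Functions are extended periodically to $\mathbb R$. Let $\mathcal M$ be the centred Hardy–Littlewood maximal operator, which is bounded on $L^2$ of the circle. If $r\in H^p$, its derivatives up to order $p$ vanish almost everywhere on $\{r=0\}$.

For $p\in\{3,4\}$ and $r(\theta)>0$, let $\ell_0\le\infty$ be the largest number with $|r^{(j)}(\theta)|\ell_0^j\le r(\theta)$ for $1\le j<p$. Put $m_0(\theta)=r(\theta)/\ell_0^p$, and set $m_0=0$ on $\{r=0\}$.

**Lemma 3.** *If $r\in H^p$ with $p\in\{3,4\}$, then $|b|\le Ch^p\{m_0+\mathcal Mr^{(p)}\}$ almost everywhere.*

**Proof.** Assume $r$ is not constant. Let $m=m_0(\theta)+\mathcal Mr^{(p)}(\theta)$ and define $\ell$ by $r(\theta)=m\ell^p$. Taylor's formula gives
$$|r^{(j)}(\theta+s)|\le Cm(\ell+|s|)^{p-j},\qquad 0\le j<p .$$
If $\ell\le h$, then $|b|\le r+Cr_1\le Cmh^p$.

Suppose $\ell>h$. The operator $(\mathrm{Id}-K)^2$ annihilates cubic polynomials, so the first term of (9) is $O(mh^p)$.

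For $|s|\le c\ell$ with $c$ small, $r$ and $r_1$ are both comparable to $m\ell^p$ at $\theta+s$. In this range $|r_1^{(j)}|\le Cm\ell^{p-j}$ for $j<p$, and $|\sigma|\le Ch^2\ell^{-2}$. If $p=4$, we also have $|\sigma'|\le Ch^2\ell^{-3}$. The factor multiplying $k_\nu(s)$ in (9) is therefore
$$O(mh^2|s|)\quad\text{if }p=3,\qquad -r_1'(\theta)\sigma(\theta)s+O(mh^2s^2)\quad\text{if }p=4 .$$
The odd term integrates to zero, so this range contributes $O(mh^p)$.

For $|s|>c\ell$, we have $|r_1(\theta)-r_1(\theta+s)|\le Cm|s|^p$. The cell bound on $\sigma$ again gives $O(mh^p)$. □

**Proof of Theorem 2.**

*(i)* Nonnegativity of $r_1(\theta+2s)$ gives
$$r_1(\theta)\le2r_1(\theta+s)+4s^2\mathcal Mr_1''(\theta).$$
Inserting this in $b=r_1K\sigma-d$ and using the cell bound, we find
$$|b|\le|d|+2K|d|+Ch^2\mathcal Mr_1''. \tag{10}$$
Let $\gamma_j=\int k_\nu(s)\cos(js)\,ds$. Then
$$1-\gamma_j\ge ch^{-1}\int_0^h(1-\cos js)\,ds\ge c\min(1,j^2h^2).$$
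Since $\int|k_\nu''|\le Ch^{-2}$, we also have $j^2h^2|\gamma_j|\le C\min(1,j^2h^2)$. Thus $h^2\|r_1''\|\le C\|d\|$, and (10) proves the first claim.

If $r\in H^2$, (10) gives $|b|\le Ch^2\mathcal M\mathcal Mr''$. It suffices to show that $b/h^2\to0$ in measure. Parseval's identity gives $d/h^2\to-r''/2$ and $(\mathrm{Id}-K)^2r/h^2\to0$ in $L^2$. On compact subsets of $\{r>0\}$, the integral in (9) is $O(h^3)$ in $L^2$. On $\{r=0\}$ we have $|b|\le C|d|$ and $r''=0$ almost everywhere. This proves the second claim.

*(iv)* Put $V=r''/r$. Near $\theta$ we have $\sigma/h^2\to-V/2$ in $C^1$ and $r_1\to r$ in $C^2$. By the cell bound, the part of (9) outside a fixed neighbourhood of $\theta$ is exponentially small. Taylor expansion in (9) gives
$$b(\theta)/h^4\to-\tfrac14r''''+\tfrac12r'V'+\tfrac14r''V=-\tfrac14rV''=-rq .$$

*(iii)* For $r\in H^4$, the last argument applies at every Lebesgue point of $r''''$ in $\{r>0\}$. At almost every zero, $r(\theta+s)=o(s^4)$, so $b(\theta)=o(h^4)$. If $B(f)=\infty$, Fatou's lemma finishes the proof of the limit.

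If $B(f)<\infty$, then $\Lambda=|r''''|+|rq|\mathbf 1_{\{r>0\}}$ is in $L^2$. We claim that every nonnegative $r\in H^4_{\rm loc}(\mathbb R)$ satisfies
$$m_0\le C\mathcal M\Lambda. \tag{11}$$
This inequality is invariant under translation, dilation and multiplication by positive constants. If it failed, there would be nonnegative functions $r_{(n)}$ with
$$r_{(n)}(0)=1,\qquad \max_{1\le j\le3}|r_{(n)}^{(j)}(0)|=1,\qquad \mathcal M\Lambda_{(n)}(0)\to0 .$$
A subsequence would converge in $C^3_{\rm loc}$ to a nonconstant, nonnegative polynomial $Q$ of degree at most three. Such a $Q$ has degree exactly two. The expression $rq-r''''/4$ involves only three derivatives of $r$, so passing to the limit gives $(Q''/Q)''=0$ near $0$. Then $1/Q$ is affine near $0$, which is impossible. This proves (11). Lemma 3 and dominated convergence now give the limit in (iii).

Suppose $B(f)=0$. Then $V$ is affine on each component of $\{r>0\}$. At an endpoint of a component we would have $r=r'=0$, and the equation $r''=Vr$ would force $r=0$ on that component. So $r>0$ everywhere and $V$ is constant. As $\int Vr=\int r''=0$, we get $V=0$ and $r=1$.

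*(ii)* Let $\mathcal Z$ be the set of points with $r'=0$ and $r''>0$. Each component of $\{r''>0\}$ contains at most one of them, and $r''$ vanishes at the endpoints of the component. Therefore
$$\sum_{z\in\mathcal Z}r''(z)^2\le2\|r''\|\,\|r'''\| . \tag{12}$$
For $z\in\mathcal Z$, let $J_z$ be its component. We claim that, almost everywhere,
$$|b(\theta)|\le Ch^3\mathcal Mr'''(\theta)+C\sum_{z\in\mathcal Z}\mathbf 1_{J_z}(\theta)\frac{r''(z)h^3}{h+|\theta-z|}. \tag{13}$$
Fix a large absolute constant $L$. Where $m_0\le L\mathcal Mr'''$, the claim follows from Lemma 3. Otherwise,
$$r(\theta+\ell_0s)/r(\theta)=1+\alpha_1s+\alpha_2s^2/2+O(|s|^3/L),\qquad\max(|\alpha_1|,|\alpha_2|)=1 .$$
Nonnegativity at $s=\pm2$ forces $\alpha_2>1/4$. For $|s|\le10$, the second derivative of the left side then lies in $[\alpha_2/2,2\alpha_2]$, so its first derivative changes sign. Hence $\theta\in J_z$ for some $z$ with $|\theta-z|\le10\ell_0$ and $r''(z)\asymp r(\theta)/\ell_0^2$.

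If $\ell_0>h$, Lemma 3 gives $|b(\theta)|\le Ch^3r''(z)/\ell_0$. If $\ell_0\le h$, Taylor's formula and $|b|\le r+Cr_1$ give $|b(\theta)|\le Ch^2r''(z)+Ch^3\mathcal Mr'''(\theta)$. This proves (13). Together with (12), it gives $\|b\|^2\le Ch^5\|r\|_{H^3}^2$, and hence the uniform bound.

By (12) and (13), the limit can be computed one component at a time. If $r(z)>0$, then $m_0$ is bounded on $J_z$, and Lemma 3 shows that $J_z$ contributes $O(h^6)$ to $\|b\|^2$. If $r(z)=0$, then locally uniformly in $x$,
$$h^{-2}r_1(z+hx)\to\tfrac12r''(z)(1+x^2),\qquad \sigma(z+hx)\to-\frac1{1+x^2}.$$
Using the cell bound for the tails of $K\sigma$, we get $h^{-2}b(z+hx)\to r''(z)\psi(x)$. By (13), the range $|x|>S$ in $J_z$ contributes at most $Ch^5/S+O(h^6)$. Finally, $g(z)r''(z)=f''(z)$ at a zero. This proves (ii). □

Write $M(\nu)=\mathbb E\|\tilde f_\nu-f\|^2$ and $M_n^*=\inf_{1\le\nu\le n}M(\nu)$.

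**Corollary 1.** *For every $f\in L^2$, under A,*
$$M(\nu)=\{1+o(1)\}\big\{\|f_\nu-f\|^2+R\sqrt\nu/n\big\}\to0. \tag{14}$$
*Moreover:*

*(a) if $f\in H^2$, then $M_n^*=o(n^{-4/5})$;*

*(b) if $f\in H^3$, then $n^{5/6}M_n^*\to\frac65\{5R^5D(f)\}^{1/6}$;*

*(c) if $f\in H^4$, then $n^{8/9}M_n^*\to\frac98\{8R^8B(f)\}^{1/9}\in[0,\infty]$.*

*In particular, for $f\in H^4$, $M_n^*=O(n^{-8/9})$ if and only if $B(f)<\infty$.*

**Proof.** Formula (14) follows from Theorems 1(iii) and 2(i). If $f$ is von Mises, then $f_\nu=f$, and Theorem 1(i) gives $M_n^*=O(1/n)$.

Otherwise $f_\nu\ne f$ for every $\nu$. Indeed, $f_\nu=f$ means $K\sigma=\sigma$, so $\sigma$ is constant. Since $\int d=0$, that constant is zero, whence $Kr=r$ and $r=1$. By continuity in $\nu$ and Theorem 1(i), $M(\nu)$ stays bounded away from zero, for large $n$, on any bounded range of $\nu$. Nearly minimizing sequences in $[1,n]$ therefore satisfy A. Insert Theorem 2 in (14) and minimize. □

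## 5 Bandwidth choice by cross validation

Let $\tilde f_{\nu,-i}$ be the JSH estimator computed without $\Theta_i$, with the start and the pilot also recomputed. Define
$$CV(\nu)=\|\tilde f_\nu\|^2-\frac2n\sum_i\tilde f_{\nu,-i}(\Theta_i),\qquad \mathcal N=\{e^{j/\log n}:j=0,1,\dots\}\cap[1,n],$$
and let $\hat\nu$ minimize $CV$ over $\mathcal N$. This is the criterion of Rudemo (1982) and Bowman (1984). It differs from formula (21) of Ziane et al. (2025), which keeps $\Theta_i$ in the pilot. We make no claim about that version.

**Theorem 3.** *Let $f$ be any bounded density. There are $C$ and $n_0$, depending on $f$, such that for $n\ge n_0$ and $0<\varepsilon<1$,*
$$\Big|\mathbb E\|\tilde f_{\hat\nu}-f\|^2-\min_{\mathcal N}M\Big|\le\varepsilon\min_{\mathcal N}M+\frac{C\log^3n}{\varepsilon n}.$$

**Proof.**

*Step 1: the effect of one observation.* Fix $\nu\in[1,n]$, so that $nh\ge\sqrt n$. Put $l=\log n$ and $\Delta_i=\tilde f_\nu-\tilde f_{\nu,-i}$. Let $n_i\ge1$ be the number of observations in the cell of $\Theta_i$.

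Let $\Omega'$ be the part of $\Omega$ on which every cell contains at most $Cnh$ observations. For $C$ large, $\mathbb P(\Omega\setminus\Omega')\le e^{-c\sqrt n}$. By (3)–(5), the complement of $\Omega'$ contributes $O(n^{-3})$ to each expectation below. We claim that on $\Omega'$,
$$|\Delta_i(\theta)|\le C(nh\,n_i)^{-1/2}\,\mathbf 1\{|\theta-\Theta_i|\le Ch\sqrt l\}+C/n. \tag{15}$$

On $\Omega'$ the estimators are bounded. Refitting the start and replacing $n$ by $n-1$ therefore change them by $O(1/n)$. Keep the start $\hat g$, and let $\hat u,\hat a$ now correspond to $(\hat g,\hat\mu)$. Use a subscript $-$ when $\Theta_i$ is deleted, and put $\chi=\hat u-\hat u_-\le Ck(\cdot-\Theta_i)$. Then $T_{\hat g}\hat\mu-T_{\hat g}\hat\mu_-$ equals
$$\chi(\theta)\int k(\theta-t)\,\hat a(dt)+\frac{\hat u_-(\theta)k(\theta-\Theta_i)}{\hat u(\Theta_i)}-\hat u_-(\theta)\int k(\theta-t)\frac{\chi(t)}{\hat u(t)}\,\hat a_-(dt). \tag{16}$$

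By (1) and the parallelogram law,
$$\frac{k(\theta-y)^2k(\theta-t)^2}{k(t-y)}=e^{-\nu|2x_\theta-x_t-x_y|^2/2}.$$
The integral of this against $\hat\mu(dy)$ is at most $Cnh$ on $\Omega'$. Cauchy–Schwarz then gives
$$\hat u(\theta)k(\theta-t)\le C\{nh\,\hat u(t)\}^{1/2}.$$
Also $\hat u(t)\ge cn_ik(t-\Theta_i)^{3/2}$. With (3), these bounds show that each term of (16) is at most $C(nh/n_i)^{1/2}$.

Each term is also at most $Cn^2k(\theta-\Theta_i)^{1/2}$, because $\hat u\ge1$ at the observations and $k(\theta-t)k(t-\Theta_i)\le k(\theta-\Theta_i)^{1/2}$. Dividing by $nZ_\nu$ proves (15).

The numbers $1/n_i$ sum to one in each occupied cell. Hence (15) gives, for every $\varphi\in L^2$,
$$\max_i\|\Delta_i\|^2\le\frac{C\sqrt l}n,\qquad\sum_i\|\Delta_i\|^2\le\frac{C\sqrt l}{nh},\qquad\sum_i\langle\Delta_i,\varphi\rangle^2\le\frac{Cl}n\|\varphi\|^2. \tag{17}$$

*Step 2: fluctuations.* Put $\bar M=M+1/n$. Theorem 1(iii) implies $1/(nh)\le C\bar M(\nu)$, uniformly in $1\le\nu\le n$ for large $n$.

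Let $W(\nu)=\|\tilde f_\nu-f\|^2$. Deleting $\Theta_i$ changes $W$ by $2\langle\Delta_i,\tilde f_\nu-f\rangle-\|\Delta_i\|^2$. The inequality of Efron and Stein (1981) bounds the variance by the sum of the mean squares of these changes. By (17),
$$\operatorname{Var}W(\nu)\le Cl\,\bar M(\nu)/n .$$

Up to a term free of $\nu$, we have $CV=W-2\mathcal E$, where
$$\mathcal E=\frac1n\sum_i\xi_i-\frac1n\sum_i\langle\Delta_i,f\rangle,\qquad \xi_i=(\tilde f_{\nu,-i}-f)(\Theta_i)-\langle\tilde f_{\nu,-i}-f,f\rangle .$$
Since $f$ is bounded, $\mathbb E\xi_1^2\le C\bar M$.

For the covariances we use the double deletion argument of Rogers and Wagner (1978). Let $\xi_1'$ be $\xi_1$ with $\Theta_2$ also deleted, and define $\xi_2'$ symmetrically. Conditional centring gives $\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')$. By exchangeability and (17) for sample size $n-1$,
$$|\mathbb E\xi_1\xi_2|\le\mathbb E(\xi_1-\xi_1')^2\le C\sqrt l/(n^2h).$$
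The second sum in $\mathcal E$ is bounded by (17) with $\varphi=f$. Thus $U_\nu=2|\mathcal E(\nu)|+|W(\nu)-M(\nu)|$ satisfies
$$\mathbb EU_\nu^2\le Cl\,\bar M(\nu)/n .$$

*Step 3: selection.* Let $S=\sum_{\nu\in\mathcal N}U_\nu^2/\bar M(\nu)$. Since $|\mathcal N|\le l^2+1$, we have $\mathbb ES\le Cl^3/n$. For every $\eta>0$ and $\nu\in\mathcal N$,
$$U_\nu\le\eta\bar M(\nu)+S/\eta .$$
Let $\nu^*$ minimize $M$ on $\mathcal N$. The inequality $CV(\hat\nu)\le CV(\nu^*)$ gives $M(\hat\nu)\le M(\nu^*)+U_{\hat\nu}+U_{\nu^*}$. Hence
$$\bar M(\nu^*)\le\bar M(\hat\nu)\le\frac{(1+\eta)\bar M(\nu^*)+2S/\eta}{1-\eta}.$$
Now use $|W(\hat\nu)-M(\hat\nu)|\le U_{\hat\nu}$, take expectations, and choose $\eta=c\varepsilon$. □

**Corollary 2.** *Statements (a), (b) and (c) of Corollary 1 remain true with $M_n^*$ replaced by $\mathbb E\|\tilde f_{\hat\nu}-f\|^2$. If $f$ is von Mises, this risk is $O(\log^3n/n)$.*

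**Proof.** Consecutive grid points have ratio tending to one, so the proof of Corollary 1 applies to $\min_{\mathcal N}M$. Apply Theorem 3 and let $\varepsilon$ decrease to zero. For a von Mises density, use $M(1)=O(1/n)$. □

## 6 Illustration

**Example 1 (a double zero).** The cardioid $f(\theta)=\{1+\cos(\theta-\pi)\}/(2\pi)$ is model M4 of Oliveira et al. (2012), used in the simulations of Ziane et al. (2025). It is analytic and has one zero, where $f''=1/(2\pi)$. Hence $D(f)=\Gamma/(4\pi^2)>0$. The best MISE has exact order $n^{-5/6}$ and is attained with $\nu\asymp n^{1/3}$. By Theorems 1(i) and 2(ii), the choice $\nu=n^{1/3}$ also gives $O(n^{-5/6})$ uniformly over the densities in any ball of $H^3$.

**Example 2 (a flatter zero).** For $f\propto(1+\cos\theta)^2$ the zero has order four, so $fq$ is bounded and $B(f)<\infty$. The rate $n^{-8/9}$ holds although $f$ is not positive. Cross validation attains the constant in Corollary 1(c).

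**Example 3 (no smoothness).** The uniform density on a proper arc is discontinuous and vanishes on an open set. Theorems 1 and 3 and formula (14) apply to it without change.

## 7 Conclusion

The integrated variance of the JSH von Mises estimator has the same asymptotic form for every density. Zeros affect the leading terms of the MISE only through the bias. For $f\in H^4$ and $1\le\nu\le n$, the rate $n^{-8/9}$ is attainable exactly when $\int_{\{f>0\}}f^2q^2$ is finite, and a zero with positive curvature lowers it to $n^{-5/6}$. Leave-one-out cross validation attains the optimal constant in both cases without knowing which one applies. Our result on cross validation requires a bounded density and selection on the grid $\mathcal N$.
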